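\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\mathrm e}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\dist}{dist}

\title{Local modes of log-concave measures need not be global:\\
a sharp radius, and MAP estimators near the Besov prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study modes of log-concave measures on a separable Banach space, defined through the masses of balls of radius $\ep\to0$. In their work on maximum a posteriori (MAP) estimators for $B^s_1$-Besov priors, Agapiou, Burger, Dashti and Helin state that every local mode of such a measure is a global strong mode. We show that this holds if and only if the space is finite-dimensional, and we find the sharp replacement. Let $M^\ep$ be the supremal mass of an $\ep$-ball. A point that is asymptotically optimal among the centres within distance $c(1+\log(1/M^\ep))$, for some $c>0$, is a strong mode. An explicit perturbation of the Besov prior shows that no distance of smaller order suffices.

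We also construct symmetric log-concave priors that are equivalent to the Besov prior, arbitrarily close to it in total variation, and have the same Onsager--Machlup functional. Their weak MAP estimates are the usual Tikhonov minimizers. Yet for every nonzero bounded linear observation with finite-dimensional data and Gaussian noise, and for almost every datum, they have no strong MAP estimate. Finally, in infinite dimensions every closed convex set is the closure of the set of strong modes of a log-concave measure.
\end{abstract}

\section{Introduction}

Let $u$ be an unknown element of a separable real Banach space $X$, observed through
\[
y=\G(u)+\eta,\qquad \eta\sim N(0,\Sigma),
\]
where $\G:X\to\R^J$ is continuous and $\Sigma$ is positive definite. A prior $\mu$ on $X$ leads to the posterior
\begin{equation}\label{eq:post}
\mu^y(du)\propto \e^{-\Phi(u)}\mu(du),\qquad
\Phi(u)=\tfrac12\big|\Sigma^{-1/2}(y-\G(u))\big|^2 .
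\end{equation}
A MAP estimate is a mode of $\mu^y$. In infinite dimensions, modes are defined by comparing the masses of small balls. A \emph{strong} mode \cite{DLSV} asymptotically matches the best ball of each radius. A \emph{weak} mode \cite{HB} only has to match each fixed competitor.

Agapiou, Burger, Dashti and Helin \cite{ABDH} treat the $B^s_1$-Besov prior of \cite{LSS} on $X=B^t_1(\T^d)$, $t<s-d$. For locally Lipschitz $\G$ they identify both kinds of MAP estimate with the minimizers of
\begin{equation}\label{eq:tik}
I(u)=\Phi(u)+\norm{u}_{B^s_1}.
\end{equation}
They also introduce local modes and consider general log-concave measures. For these they show that the strong modes form a convex set \cite[Proposition 2.9]{ABDH}, and they state that every local mode is a strong mode \cite[Theorem 2.10]{ABDH}; see also \cite[Section 5]{LS}. They ask for general conditions under which weak and strong modes agree. This paper examines how much of the theory follows from log-concavity.

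\subsection{Log-concavity and the existence of MAP estimators}

For Gaussian priors, the identification of strong MAP estimates with Tikhonov minimizers was begun in \cite{DLSV} and completed in \cite{Kre,KW,Lam}. Onsager--Machlup functionals of further product measures are computed in \cite{AKLS2}. Examples of weak modes that are not strong are given in \cite{LS,AKLS1,KLS}; to our knowledge, none of them is log-concave. For uniform priors, strong modes can be lost at the boundary of the support. The generalized modes of \cite{CHKP} deal with this by letting the centres of the balls converge to the mode.

This leaves room for the hope that a log-concave measure with full support behaves as it does in finite dimensions. The obstruction we find is that the best ball of radius $\ep$ can move off to infinity as $\ep\to0$. Concavity then spreads its advantage over so long a segment that no bounded set detects it.

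\subsection{Review of the main results}

Write $M^\ep=\sup_z\mu(B_\ep(z))$ and $L(\ep)=1+\log(1/M^\ep)$.
\begin{enumerate}
\item[a)] \emph{The sharp radius.} For a log-concave measure, asymptotic optimality among the centres within distance $cL(\ep)$, for any $c>0$, makes a point a strong mode (theorem \ref{thm:pos}). There is an explicit log-concave perturbation of the Besov prior for which every point of $B^s_1$ is optimal within every distance $o(L(\ep))$, and which has no strong mode (theorem \ref{thm:sharp}).
\item[b)] \emph{MAP estimators.} There are symmetric log-concave priors, arbitrarily close to the Besov prior, whose Onsager--Machlup functional is exactly $\norm{\cdot}_{B^s_1}$. For these priors \eqref{eq:tik} still describes the weak MAP estimates. Strong MAP estimates fail to exist for every nonzero bounded linear $\G$ and almost every $y$ (theorem \ref{thm:map}). The construction applies to Laplace series in any infinite-dimensional separable Banach space. Hence the passage from local to strong modes is valid precisely in finite dimensions (corollary \ref{cor:dim}).
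\item[c)] \emph{The set of modes.} In infinite dimensions, convexity is the only restriction on the closure of the set of strong modes of a log-concave measure (theorem \ref{thm:sets}).
\end{enumerate}
The assertion on strong modes in \cite[Theorem 2.10]{ABDH} is therefore false. Our examples affect neither its assertion on weak modes nor the theorems of \cite{ABDH} on the Besov posterior, which do not use it.

All the examples come from one operation. A log-concave density on $\R^n$ can be exponentially larger at its maximum than at a typical sample (see \cite{BM} for the concentration behind this). For $n$ independent Laplace variables, the region where the $\ell^1$-norm is below $n/4$ has exponentially small probability, but it contains the small balls that determine the modes. We cut off the top of the density there and put another log-concave profile in its place. Taking a minimum of densities preserves log-concavity, so the operation can be repeated for infinitely many $n$.

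\subsection{Notation}

The norm of $X$ is $\norm{\cdot}$, and $B_\ep(z)$ is the open ball of radius $\ep$ about $z$. Measures are Borel, and $f\lambda$ is the measure with density $f$ with respect to $\lambda$. We set $a_+=\max(a,0)$ and $\e^{-\infty}=0$. We write $a\asymp b$ if $a/b$ is bounded above and away from zero as $\ep\to0$.

\subsection{Organization of the paper}

Section \ref{sec:modes} defines the modes and states what holds for all log-concave measures. Section \ref{sec:priors} introduces the modified priors and their small ball estimates. The main results are in section \ref{sec:main}, and section \ref{sec:proofs} contains the proofs.

\section{Modes of measures on Banach spaces}\label{sec:modes}

\subsection{Local, weak and strong modes}

\begin{definition}
Let $\mu$ be a probability measure on $X$, let $\hat u$ lie in its support, and let $R(\ep)\in(0,\infty]$ for $\ep>0$. We call $\hat u$ a \emph{mode within radius $R(\ep)$} if
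\[
\lim_{\ep\to0}\frac{\mu(B_\ep(\hat u))}{\sup_{\norm{z-\hat u}<R(\ep)}\mu(B_\ep(z))}=1 .
\]
It is a \emph{local mode} if this holds for some constant $R$, a \emph{mode on bounded sets} if it holds for every finite constant $R$, and a \emph{strong mode} if it holds for $R=\infty$. It is a \emph{weak mode} if
\[
\limsup_{\ep\to0}\frac{\mu(B_\ep(z))}{\mu(B_\ep(\hat u))}\le1\qquad\text{for all }z\in X.
\]
Weak and strong modes of a posterior are called weak and strong MAP estimates.
\end{definition}

Local and strong modes are defined as in \cite{ABDH}. For weak modes we allow all shifts in $X$, as in \cite{AKLS1}.

\subsection{What log-concavity implies}

A finite measure $\mu$ is \emph{log-concave} if
$\mu((1-\theta)A+\theta B)\ge\mu(A)^{1-\theta}\mu(B)^\theta$
for compact $A,B$ and $0<\theta<1$. By inner regularity the inequality extends to open balls. We use three results of Borell \cite{Bor74,Bor75}; see also \cite{BoMe}.
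\begin{itemize}
\item[(B1)] Weak limits of log-concave probability measures are log-concave.
\item[(B2)] If $\mu$ is log-concave, then $\int \e^{a\norm{u}}\mu(du)<\infty$ for some $a>0$.
\item[(B3)] In finite dimensions, a probability measure is log-concave if and only if it has a log-concave density on the affine hull of its support.
\end{itemize}
Since $B_\ep(0)=\frac12B_\ep(z)+\frac12B_\ep(-z)$, a symmetric log-concave measure satisfies Anderson's inequality $\mu(B_\ep(z))\le\mu(B_\ep(0))$.

\begin{theorem}\label{thm:pos}
Let $\mu$ be a log-concave probability measure on $X$.
\begin{itemize}
\item[i)] A mode within radius $R(\ep)$ is a mode within radius $kR(\ep)$ for every $k\ge1$. In particular, a local mode is a mode on bounded sets and a weak mode.
\item[ii)] There is $C$ such that $\ep\le1$ and $\mu(B_\ep(z))\ge M^\ep/2$ imply $\norm{z}\le CL(\ep)$. A mode within radius $cL(\ep)$, for some $c>0$, is a strong mode.
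\item[iii)] If $\dim X<\infty$, every local mode is a strong mode.
\end{itemize}
\end{theorem}

Part i) is what the argument of \cite[Theorem 2.10]{ABDH} establishes. That argument assumes that a local mode which is not global already fails to be a mode on some bounded ball. This is the step that breaks down.

\section{Modified Besov priors}\label{sec:priors}

\subsection{Definition and basic properties}

\begin{definition}
Let $e_\ell\in X$ and $\xi_\ell\in X^*$, $\ell\in\N$, be biorthogonal. Assume that $\lin\{e_\ell\}$ is dense and that the $\xi_\ell$ separate points. Let $\zeta_\ell$ be independent with density $\frac12\e^{-|x|}$. If $\sum_\ell\zeta_\ell e_\ell$ converges almost surely, its law $\lambda$ is called a \emph{Laplace series prior}. We put
\[
S_n(u)=\sum_{\ell\le n}|\xi_\ell(u)|,\qquad
\norm{u}_F=\sup_nS_n(u),\qquad F=\{u\in X:\norm{u}_F<\infty\}.
\]
\end{definition}

Convergence of the series forces $\norm{e_\ell}\to0$. Thus $F$ consists of the sums $\sum h_\ell e_\ell$ with $(h_\ell)\in\ell^1$, and its closed balls are compact in $X$. For $h\in F$ we write $h_\ell=\xi_\ell(h)$.

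The $B^s_1$-Besov prior on $X=B^t_1(\T^d)$, $t<s-d$, is the case $e_\ell=\ell^{1/2-s/d}\psi_\ell$, where $(\psi_\ell)$ is the wavelet basis. With the norms of \cite{ABDH},
\begin{equation}\label{eq:besov}
\norm{u}=\sum_\ell\ell^{-\sigma}|\xi_\ell(u)|,\qquad
\sigma=\frac{s-t}{d}>1,\qquad \norm{u}_F=\norm{u}_{B^s_1}.
\end{equation}

Every infinite-dimensional separable Banach space carries a Laplace series prior. Indeed, by Markushevich's theorem \cite[Chapter 1]{HMVZ}, any dense subspace of countable dimension is spanned by the vectors of a biorthogonal system whose functionals separate points. We then rescale so that $\norm{e_\ell}=2^{-\ell}$.

\begin{lemma}\label{lem:cut}
Let $\lambda$ be a Laplace series prior and
\begin{equation}\label{eq:cut}
\Psi=\sup_{j\ge0}\Big(g_j-\sum_{\ell\in A_j}|\xi_\ell|\Big),
\end{equation}
where the $g_j:X\to\R$ are continuous and convex, the sets $A_j\subset\N$ are finite, $A_0=\emptyset$ and $g_0\ge0$. If $\Psi<\infty$ $\lambda$-almost surely, then $\e^{-\Psi}\lambda$ is a finite log-concave measure. It is equivalent to $\lambda$ and has full support.
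\end{lemma}

\subsection{Shifts and small ball probabilities}

For $h\in F$ let $d_\ell(u)=|\xi_\ell(u)+h_\ell|-|\xi_\ell(u)|$, so that $|d_\ell|\le|h_\ell|$. The formula in part i) below is that of \cite[Lemma 3.5]{ABDH}. Part ii) adapts the reweighting argument of \cite[Lemmas 6.2 and 6.3]{ABDH}, which goes back to \cite{DLSV}.

\begin{lemma}\label{lem:shift}
Let $\pi=\e^{-\Psi}\lambda$ be as in lemma \ref{lem:cut}, and let $h\in F$.
\begin{itemize}
\item[i)] We have
\[
\pi(B_\ep(h))=\int_{B_\ep(0)}\exp\Big(-\Psi(u+h)-\sum_\ell d_\ell(u)\Big)\lambda(du).
\]
\item[ii)] Suppose that all $g_j$ are constant and that no $A_j$ meets $\{1,\dots,m\}$. Put $c_m=\sum_{\ell\le m}\norm{\xi_\ell}_{X^*}$. Then for all $z\in X$ and $\ep>0$,
\[
\frac{\pi(B_\ep(z))}{\pi(B_\ep(0))}\le \e^{-S_m(z)+2c_m\ep},
\qquad
\frac{\pi(B_\ep(h))}{\pi(B_\ep(0))}\ge \e^{-\norm{h}_F}.
\]
\end{itemize}
\end{lemma}

The next proposition is the main construction. On bounded sets the new prior has the small ball asymptotics of $\lambda$. Along a sequence of distant centres, however, its balls are as heavy as those at the origin.

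\begin{proposition}\label{prop:prior}
Let $\lambda$ be a Laplace series prior and $\delta>0$. There is a symmetric log-concave probability measure $\mu$, equivalent to $\lambda$ and satisfying $\mu\le(1+\delta)\lambda$, with the following properties.
\begin{itemize}
\item[i)] For all $m\in\N$ and $R<\infty$,
\[
\limsup_{\ep\to0}\ \sup_{\norm{z}\le R}\ \e^{S_m(z)}\frac{\mu(B_\ep(z))}{\mu(B_\ep(0))}\le1 .
\]
\item[ii)] For all $z\in X$, $\ \lim_{\ep\to0}\mu(B_\ep(z))/\mu(B_\ep(0))=\e^{-\norm{z}_F}$.
\item[iii)] There are $v_j\in X$ and $\ep_j\to0$ such that $\mu(B_{\ep_j}(v_j))/\mu(B_{\ep_j}(0))\to1$ and, for every $J$ and every bounded linear $\G:X\to\R^J$, each point of $\G(X)$ is a cluster point of $(\G v_j)$.
\end{itemize}
\end{proposition}

By ii), the Onsager--Machlup functional of $\mu$ is $\norm{\cdot}_F$, as it is for the Besov prior \cite[Theorem 3.9]{ABDH}. The bound $\mu\le(1+\delta)\lambda$ gives $|\mu(A)-\lambda(A)|\le\delta$ for all Borel sets $A$.

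\section{Main results}\label{sec:main}

\subsection{The sharp radius}

The radius in theorem \ref{thm:pos} ii) cannot be reduced.

\begin{theorem}\label{thm:sharp}
Let $\lambda$ be the $B^s_1$-Besov prior on $X=B^t_1(\T^d)$, $t<s-d$, with the norm \eqref{eq:besov}. Fix an integer $N\ge4$ and define the probability measure
\[
\nu=\frac1Z\,\e^{-\Psi}\lambda,\qquad
\Psi=\sup_{k\ge N}\Big(\frac k4-\frac{\xi_1}{k}-S_k\Big)_+ .
\]
Then $\nu$ is log-concave and equivalent to $\lambda$, and $Z\to1$ as $N\to\infty$. With $M^\ep$ and $L(\ep)$ computed for $\nu$, the following hold.
\begin{itemize}
\item[i)] $L(\ep)\asymp\ep^{-d/(s-t-d)}$.
\item[ii)] A point $h\in B^s_1(\T^d)$ is a mode of $\nu$ within radius $R(\ep)$ if and only if $R(\ep)=o(L(\ep))$. In particular, every such $h$ is a local mode.
\item[iii)] There is $c>0$ such that, for all small $\ep$,
\[
\sup_{\norm{z}\le cL(\ep)}\nu(B_\ep(z))\le(1-c)M^\ep .
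\]
In particular, $\nu$ has no strong mode.
\end{itemize}
\end{theorem}

By iii) and theorem \ref{thm:pos} ii), any centres with $\nu(B_\ep(z_\ep))/M^\ep\to1$ satisfy $\norm{z_\ep}\asymp L(\ep)$. The same holds along any sequence of radii tending to zero. So $\nu$ has neither a generalized mode in the sense of \cite{CHKP} nor a partial strong mode in the sense of \cite{KLS}.

\subsection{MAP estimates for Bayesian inverse problems}

For a Laplace series prior let $I=\Phi+\norm{\cdot}_F$, which is \eqref{eq:tik} in the Besov case. One part of the next theorem uses the condition
\begin{equation}\label{eq:C}
\G(u_k)\to\G(u)\quad\text{whenever $(u_k)$ is bounded and $\xi_\ell(u_k)\to\xi_\ell(u)$ for all $\ell$.}
\end{equation}
On $B^t_1$ this holds if $\G$ is continuous for the norm of $B^{t'}_1$ for some $t'<t$. On a reflexive space it holds for every bounded linear $\G$.

\begin{theorem}\label{thm:map}
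Let $\lambda$ be a Laplace series prior, for instance the $B^s_1$-Besov prior, and let $\mu$ be given by proposition \ref{prop:prior}. For every continuous $\G:X\to\R^J$ and every $y$, the posterior \eqref{eq:post} has the following properties.
\begin{itemize}
\item[i)] The functional $I$ has minimizers, and they are exactly the weak MAP estimates.
\item[ii)] If $\G$ satisfies \eqref{eq:C}, every minimizer of $I$ is a mode of $\mu^y$ on bounded sets.
\item[iii)] If $\G$ is linear, then $\mu^y$ is log-concave and, for every $\hat u\in X$,
\begin{equation}\label{eq:defect}
\liminf_{\ep\to0}\frac{\mu^y(B_\ep(\hat u))}{\sup_z\mu^y(B_\ep(z))}
=\exp\Big(\inf_X\Phi-I(\hat u)\Big).
\end{equation}
In this case a strong MAP estimate exists if and only if $\Sigma^{-1}y$ is orthogonal to $\G(X)$.
\end{itemize}
\end{theorem}

The prior does not depend on $\G$, $\Sigma$ or $y$. For linear $\G\ne0$, the data that admit a strong MAP estimate form a proper subspace of $\R^J$.

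\begin{corollary}\label{cor:dim}
For a separable Banach space $X$ the following are equivalent:
\begin{itemize}
\item[i)] every local mode of every log-concave probability measure on $X$ is a strong mode;
\item[ii)] $\dim X<\infty$.
\end{itemize}
If $\dim X=\infty$, there is a log-concave probability measure with full support that has exactly one local mode and no strong mode.
\end{corollary}

\subsection{The set of strong modes}

\begin{theorem}\label{thm:sets}
Let $X$ be an infinite-dimensional separable Banach space. A set $D\subset X$ is the closure of the set of strong modes of some log-concave probability measure if and only if $D$ is closed and convex. The measure can be chosen with full support.
\end{theorem}

For example, the strong modes of a log-concave probability measure can be dense in $X$.

\begin{remark}
In each example the potential $\Psi$ is finite almost surely but infinite on the dense subspace $F$. It therefore cannot be absorbed into a locally Lipschitz likelihood, and there is no conflict with \cite[Theorems 4.3 and 4.5]{ABDH}.
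\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in section \ref{sec:modes}}

\begin{proof}[Proof of theorem \ref{thm:pos}]
i) If $\norm{z-\hat u}<kR(\ep)$, then $z'=\hat u+(z-\hat u)/k$ lies within $R(\ep)$ of $\hat u$. Log-concavity gives
\[
\frac{\mu(B_\ep(z))}{\mu(B_\ep(\hat u))}\le
\Big(\frac{\mu(B_\ep(z'))}{\mu(B_\ep(\hat u))}\Big)^k\le1+o(1),
\]
uniformly in $z$.

ii) By (B2) and Markov's inequality, $\mu(B_\ep(z))\le A\e^{-a\norm{z}}$ for $\ep\le1$ and some constant $A$. This proves the first claim. Hence, for $k$ large and all $\ep\le1$, the supremum $M^\ep$ may be taken over $\norm{z-\hat u}<kcL(\ep)$. The second claim now follows from i).

iii) Let $p$ be the dimension of the affine hull of the support. The case $p=0$ is trivial. Otherwise the density $f$ from (B3) is integrable and log-concave, so it tends to zero at infinity and is bounded away from zero on some relatively open set. For small $\ep$ this gives $M^\ep\ge c\ep^p$ and $\mu(B_\ep(z))\le C\ep^p\sup_{B_\ep(z)}f$. Thus the supremum $M^\ep$ may be taken over a fixed bounded set, and i) applies.
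\end{proof}

\subsection{Proofs of results in section \ref{sec:priors}}

Write $U=\sum_\ell\zeta_\ell e_\ell$ and $U_n=\sum_{\ell\le n}\zeta_\ell e_\ell$, and let $\lambda_n$ be the law of $U_n$.

\begin{proof}[Proof of lemma \ref{lem:cut}]
Let $\Psi^{[i]}$ be the maximum of the terms $j\le i$ in \eqref{eq:cut}. Take $n$ such that $A_0,\dots,A_i\subset\{1,\dots,n\}$. On $\lin\{e_1,\dots,e_n\}$, the measure $\e^{-\Psi^{[i]}}\lambda_n$ has density proportional to
\[
\exp\Big(-\max_{j\le i}\Big(g_j+\sum_{\ell\le n,\ \ell\notin A_j}|\xi_\ell|\Big)\Big).
\]
It is log-concave by (B3). Since $\e^{-\Psi^{[i]}}$ is bounded and continuous, these measures converge weakly to $\e^{-\Psi^{[i]}}\lambda$ as $n\to\infty$. The latter converge in total variation to $\e^{-\Psi}\lambda$ as $i\to\infty$. All total masses are positive, so (B1) gives log-concavity.

Equivalence follows from $0\le\Psi<\infty$ almost surely. It remains to see that $\lambda$ has full support. For $a\in\lin\{e_\ell\}$ and $n$ large, the events $\norm{U_n-a}<\ep/2$ and $\norm{U-U_n}<\ep/2$ are independent and have positive probability. Hence $\lambda(B_\ep(a))>0$.
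\end{proof}

\begin{proof}[Proof of lemma \ref{lem:shift}]
i) For bounded continuous $f$, a translation in $\R^n$ gives
\[
\mathbb E f(U_n)=\mathbb E\Big[f\Big(U_n+\sum_{\ell\le n}h_\ell e_\ell\Big)
\exp\Big(-\sum_{\ell\le n}d_\ell(U)\Big)\Big].
\]
The exponent is bounded by $\norm{h}_F$. Dominated convergence yields
$\int f\,d\lambda=\int f(u+h)\e^{-\sum_\ell d_\ell(u)}\lambda(du)$.
This is an identity between finite measures, so it also holds for $f=1_{B_\ep(h)}\e^{-\Psi}$.

ii) Let $0<\theta<1$. Up to normalization, $\e^{\theta S_m}\lambda$ is the Laplace series prior obtained by dividing $e_1,\dots,e_m$ by $1-\theta$. The function $\Psi$ does not involve these coordinates. So $\pi_\theta=\e^{\theta S_m}\pi$ is finite and log-concave by lemma \ref{lem:cut}, and it is symmetric. Since $S_m$ is $c_m$-Lipschitz, Anderson's inequality gives
\begin{align*}
\pi(B_\ep(z))&\le \e^{-\theta S_m(z)+c_m\ep}\,\pi_\theta(B_\ep(z))\\
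&\le \e^{-\theta S_m(z)+c_m\ep}\,\pi_\theta(B_\ep(0))
\le \e^{-\theta S_m(z)+2c_m\ep}\,\pi(B_\ep(0)).
\end{align*}
Letting $\theta\to1$ proves the first bound. The second follows from i), because
\[
\Psi(u+h)+\sum_\ell d_\ell(u)
=\sup_j\Big(g_j-\sum_{\ell\in A_j}|\xi_\ell(u)|+\sum_{\ell\notin A_j}d_\ell(u)\Big)
\le\Psi(u)+\norm{h}_F. \qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:prior}]
\emph{Step 1: the distant centres.} Weakly dense sequences whose norms tend to infinity are well known, see \cite{AGM}. We need one adapted to the coordinates.

Let $(a_i)\subset\lin\{e_\ell\}$ be dense in $X$. For $m\in\N$ put
\[
Y_m=\lin\{e_{m+1},\dots,e_{2m}\},\qquad
r_m=\max_{i\le m}\big(\norm{a_i}+m(1+\norm{a_i}_F)\big).
\]
Let $W_m$ be a finite $1/m$-dense subset of the sphere $\{w\in Y_m:\norm{w}=r_m\}$. For $m=1,2,\dots$ in turn, list the vectors $a_i+w$ with $i\le m$ and $w\in W_m$. Call the resulting sequence $(v_j)$, and let $m_j$ be the value of $m$ at which $v_j$ was listed. Then $m_j$ is nondecreasing and tends to infinity. Since $S_m(a_i+w)\le\norm{a_i}_F$ and $\norm{a_i+w}\ge m(1+\norm{a_i}_F)$, we have $v_j\ne0$ and
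\begin{equation}\label{eq:v}
S_{m_j}(v_j)\le\norm{v_j}/m_j .
\end{equation}
If $\G:X\to\R^J$ is bounded and linear and $m>J$, then $Y_m\cap\ker\G\ne\{0\}$. So some $w\in W_m$ satisfies $|\G w|\le\norm{\G}/m$. Hence every $\G a_i$ is a cluster point of $(\G v_j)$, and by density so is every point of $\G(X)$.

\emph{Step 2: the measure.} By the Hahn--Banach theorem, choose $f_j\in X^*$ with $f_j(v_j)=1$ and $\norm{f_j}_{X^*}=1/\norm{v_j}$. For constants $C_j$ and integers $n_j$ to be chosen, define
\[
\Psi_j(u)=C_j+S_{m_j}\big(u-f_j(u)v_j\big)-S_{n_j}(u).
\]
Put $\Psi^{[0]}=0$, $\Psi^{[j]}=\max(0,\Psi_1,\dots,\Psi_j)$ and $\mu_j=\e^{-\Psi^{[j]}}\lambda$. Starting from $b_0=\delta/(1+\delta)$, we choose $C_j$, $n_j$, $\ep_j$ and $b_j>0$ recursively.

First take $C_j\ge j$ with
\[
C_j>\Psi^{[j-1]}(0),\qquad C_j-\norm{v_j}_F>\Psi^{[j-1]}(v_j).
\]
Next take $n_j>m_j$ such that $v_j\in\lin\{e_1,\dots,e_{n_j}\}$ and
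\begin{equation}\label{eq:small}
\lambda(\Psi_j>0)\le2^{-j}\min(b_0,\dots,b_{j-1}).
\end{equation}
This is possible because $S_n\to\infty$ almost surely. The continuous function $\Psi^{[j]}$ now equals $C_j$ at $0$ and $C_j-\norm{v_j}_F$ at $v_j$. Lemma \ref{lem:shift} gives $\lambda(B_\ep(v_j))\ge\e^{-\norm{v_j}_F}\lambda(B_\ep(0))$. Therefore $\liminf_{\ep\to0}\mu_j(B_\ep(v_j))/\mu_j(B_\ep(0))\ge1$, and we can take $\ep_j\le1/j$ with
\begin{equation}\label{eq:b}
b_j:=\mu_j(B_{\ep_j}(v_j))\ge(1-2^{-j})\,\mu_j(B_{\ep_j}(0))>0 .
\end{equation}

Let $\Psi=\sup_j\Psi^{[j]}$, $\mu_\infty=\e^{-\Psi}\lambda$ and $\mu=\mu_\infty/\mu_\infty(X)$. By \eqref{eq:small} and the Borel--Cantelli lemma, $\Psi$ is finite almost surely. It is even and of the form \eqref{eq:cut}. So $\mu$ is symmetric, log-concave and equivalent to $\lambda$. Also $\mu_\infty(X)\ge1-b_0$, which gives $\mu\le(1+\delta)\lambda$.

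For every Borel set $A$, \eqref{eq:small} yields
\[
0\le\mu_j(A)-\mu_\infty(A)\le\sum_{i>j}\lambda(\Psi_i>0)\le2^{-j}b_j .
\]
With \eqref{eq:b} this gives
$\mu_\infty(B_{\ep_j}(v_j))\ge(1-2^{-j})^2\mu_\infty(B_{\ep_j}(0))$.
Anderson's inequality and Step 1 complete the proof of iii).

\emph{Step 3: bounded centres.} For $i\in\N$ let
\[
\Theta_i=\sup_{j\ge i}\Big(C_j-\sum_{m_j<\ell\le n_j}|\xi_\ell|\Big)_+,
\qquad \pi_i=\e^{-\Theta_i}\lambda .
\]
By \eqref{eq:v}, $|S_{m_j}(u-f_j(u)v_j)-S_{m_j}(u)|\le\norm{u}/m_j$. Hence
\begin{equation}\label{eq:lower}
\Psi(u)\ge\Theta_i(u)-\norm{u}/m_i\qquad\text{for all }u\in X.
\end{equation}
In particular $\Theta_i$ is finite almost surely, and lemma \ref{lem:shift} ii) applies to $\pi_i$ for every $m\le m_i$.

If $h\in F$, then $\Psi_j(h)\ge C_j-\norm{h}_F\to\infty$. By continuity, some $\Psi_j$ with $j\ge i$ exceeds $\Psi^{[i-1]}$ on a neighbourhood of $h$. There $\Psi=\sup_{j\ge i}\Psi_j$, so
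\begin{equation}\label{eq:upper}
\Psi(u)\le\Theta_i(u)+\norm{u}/m_i\qquad\text{for $u$ near $h$.}
\end{equation}

Fix $m$ and $R$, and take $i$ with $m_i\ge m$. Use \eqref{eq:lower} on $B_\ep(z)$, \eqref{eq:upper} on $B_\ep(0)$, and lemma \ref{lem:shift} ii). For all small $\ep$ and all $\norm{z}\le R$ we obtain
\[
\frac{\mu(B_\ep(z))}{\mu(B_\ep(0))}\le
\exp\Big(\frac{R+2\ep}{m_i}-S_m(z)+2c_m\ep\Big).
\]
Letting $\ep\to0$ and then $i\to\infty$ proves i). Letting $m\to\infty$ in i) gives the upper bound in ii), which settles the case $z\notin F$.

For $h\in F$, use instead \eqref{eq:upper} on $B_\ep(h)$ and \eqref{eq:lower} on $B_\ep(0)$. For small $\ep$,
\[
\frac{\mu(B_\ep(h))}{\mu(B_\ep(0))}\ge
\exp\Big(-\frac{\norm{h}+2\ep}{m_i}-\norm{h}_F\Big).
\]
Letting $\ep\to0$ and then $i\to\infty$ gives the lower bound in ii).
\end{proof}

\subsection{Proofs of results in section \ref{sec:main}}

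\begin{proof}[Proof of theorem \ref{thm:sharp}]
Put $\Psi_k=k/4-\xi_1/k-S_k$, $\tilde\nu=\e^{-\Psi}\lambda$ and $K=\ep^{-1/(\sigma-1)}=\ep^{-d/(s-t-d)}$. For $k\ge2$ we have $\Psi_k\le k/4-S_k/2$. Since $\int \e^{-S_k}d\lambda=2^{-k}$,
\begin{equation}\label{eq:tail}
\lambda(\Psi_k>0)\le\lambda(S_k\le k/2)\le \e^{k/2}2^{-k}\le \e^{-k/6}.
\end{equation}
Thus $\Psi$ is finite almost surely, lemma \ref{lem:cut} applies, and $Z\to1$ as $N\to\infty$. For $A\ge1$ and small $\ep$, let $H_A=\{\Psi_k\le0\text{ for all }k>AK\}$. Then
\begin{equation}\label{eq:H}
\lambda(X\setminus H_A)\le7\e^{-AK/6},\qquad \Psi\le AK/4\ \text{ on }H_A .
\end{equation}

Let $n=\lfloor16^{-1/(\sigma-1)}K\rfloor$, and assume that $\ep$ is so small that $n\ge2N$. By \eqref{eq:besov},
\begin{equation}\label{eq:Sn}
S_n\le n^\sigma\ep\le n/16\qquad\text{on }B_\ep(0).
\end{equation}
Where $S_n\le n/10$, we have $\Psi_n\ge n/4-1/10-n/10\ge n/8$, whereas $\Psi_k<n/8$ for $N\le k<n/2$. Hence
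\begin{equation}\label{eq:active}
\Psi=\sup_{k\ge n/2}\Psi_k\ge n/8\qquad\text{on }\{S_n\le n/10\}.
\end{equation}

\emph{Step 1: the size of $M^\ep$.} By Anderson's inequality for $\lambda$, \eqref{eq:Sn} and \eqref{eq:tail},
\[
M^\ep\le Z^{-1}\lambda(B_\ep(0))\le Z^{-1}\e^{-n/6}.
\]
For a lower bound, choose an integer $p\ge K$ with $p\asymp K$ and $\sum_{\ell>p}\ell^{-\sigma}\le\ep/4$. By Markov's inequality, $\sum_{\ell>p}\ell^{-\sigma}|\zeta_\ell|<\ep/2$ with probability at least $1/2$. If $|\zeta_\ell|\le\frac12(\ell/p)^\sigma$ for all $\ell\le p$, then
$\sum_{\ell\le p}\ell^{-\sigma}|\zeta_\ell|\le\frac12p^{1-\sigma}\le\ep/2$.
Since $\mathbb P(|\zeta_\ell|\le x)\ge x/2$ for $0\le x\le1$,
\[
\lambda(B_\ep(0))\ge\tfrac12\,4^{-p}(p!/p^p)^\sigma\ge\tfrac12(4\e^\sigma)^{-p}.
\]
For a large constant $A$, \eqref{eq:H} shows that $H_A$ carries at least half of the $\lambda$-mass of $B_\ep(0)$, and that $\e^{-\Psi}\ge\e^{-AK/4}$ there. Therefore
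\begin{equation}\label{eq:mass}
\tilde\nu(B_\ep(0))\ge \e^{-C_0K}
\end{equation}
for some constant $C_0$. This proves i).

\emph{Step 2: an upper bound for all centres.} Write $q_\ep(z)=\nu(B_\ep(z))/\nu(B_\ep(0))$ and $\Theta=\sup_{k\ge n/2}(k/4-S_k)_+$. Since $|\xi_1(u)|\le\norm{u}$, we have $\Psi(u)\ge\Theta(u)-2\norm{u}/n$ everywhere. By \eqref{eq:Sn} and \eqref{eq:active}, $\Psi\le\Theta+2\ep/n$ on $B_\ep(0)$. The measure $\e^{-\Theta}\lambda$ is symmetric and log-concave by lemma \ref{lem:cut}. Anderson's inequality for it gives
\begin{equation}\label{eq:q1}
q_\ep(z)\le\exp\Big(\frac{2\norm{z}+4\ep}{n}\Big)\qquad\text{for all }z\in X.
\end{equation}

\emph{Step 3: lower bounds.} Let $\norm{h}_F\le n/32$ and $u\in B_\ep(0)$. Then \eqref{eq:active} holds at both $u$ and $u+h$, and so
\begin{equation}\label{eq:shifted}
\Psi(u+h)+\sum_\ell d_\ell(u)
=\sup_{k\ge n/2}\Big(\Psi_k(u)-\frac{h_1}{k}+\sum_{\ell>k}d_\ell(u)\Big).
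\end{equation}
Any fixed $h\in F$ satisfies $\norm{h}_F\le n/32$ for small $\ep$, and the right-hand side is at most $\Psi(u)+2|h_1|/n+\sum_{\ell>n/2}|h_\ell|$. Lemma \ref{lem:shift} i) and \eqref{eq:q1} therefore give
\begin{equation}\label{eq:q2}
q_\ep(h)\to1\qquad\text{for every }h\in F.
\end{equation}

Now take $h=\tau e_1$ with $0\le\tau\le n/32$, and fix $A>\max(1,6C_0)$. For $u\in B_\ep(0)\cap H_A$, the right-hand side of \eqref{eq:shifted} is at most $\Psi(u)-\tau/(AK)$. This is clear for the terms $k\le AK$. The remaining terms are nonpositive, while $\Psi(u)\ge n/8\ge1\ge\tau/(AK)$. By \eqref{eq:H} and \eqref{eq:mass}, $\tilde\nu(X\setminus H_A)=o(\tilde\nu(B_\ep(0)))$. Hence lemma \ref{lem:shift} i) gives
\begin{equation}\label{eq:q3}
q_\ep(\tau e_1)\ge(1-o(1))\,\e^{\tau/(AK)}\qquad\text{uniformly for }0\le\tau\le n/32 .
\end{equation}

\emph{Step 4: conclusion.} We have $n\asymp K\asymp L(\ep)$ and $\norm{e_1}=1$. If $R(\ep)=o(K)$, then \eqref{eq:q1} and \eqref{eq:q2} show that every $h\in F$ is a mode within radius $R(\ep)$. Otherwise there is a small $c'>0$ such that $c'K\le n/32$ and $\norm{c'Ke_1-h}<R(\ep)$ along a sequence of radii tending to zero. By \eqref{eq:q2} and \eqref{eq:q3}, $h$ is then not a mode within radius $R(\ep)$. This proves ii).

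Taking $\tau=n/32$ in \eqref{eq:q3} gives $M^\ep\ge(1+c'')\nu(B_\ep(0))$ for some $c''>0$ and all small $\ep$. Together with \eqref{eq:q1}, this proves iii) for sufficiently small $c$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:map}]
Put
\[
p_\ep(z)=\frac{1}{\mu(B_\ep(0))}\int_{B_\ep(z)}\e^{-\Phi}\,d\mu .
\]
For fixed $\ep$ this is proportional to $\mu^y(B_\ep(z))$. Continuity of $\Phi$ and proposition \ref{prop:prior} ii) give
\begin{equation}\label{eq:p}
p_\ep(z)\to \e^{-I(z)}\qquad\text{for all }z\in X.
\end{equation}

i) The functional $I$ is lower semicontinuous, is finite at $0$, and has compact sublevel sets. So it has minimizers, and \eqref{eq:p} identifies them with the weak modes.

ii) Let $(z_k)$ be bounded, $\ep_k\to0$ and $p_{\ep_k}(z_k)\to\beta>0$. By \eqref{eq:p} it suffices to show that $\beta\le\e^{-\min I}$. Pass to a subsequence along which $\xi_\ell(z_k)\to h_\ell$ for every $\ell$. Since $\Phi\ge0$, proposition \ref{prop:prior} i) gives $\sum_{\ell\le m}|h_\ell|\le-\log\beta$ for all $m$. Thus $h=\sum_\ell h_\ell e_\ell$ belongs to $F$.

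Any points $u_k\in B_{\ep_k}(z_k)$ form a bounded sequence that converges to $h$ coordinatewise. By \eqref{eq:C}, $\inf_{B_{\ep_k}(z_k)}\Phi\to\Phi(h)$. A second application of proposition \ref{prop:prior} i) gives $\beta\le\e^{-\Phi(h)-S_m(h)}$ for all $m$. Hence $\beta\le\e^{-I(h)}\le\e^{-\min I}$.

iii) Here $\Phi$ is convex, continuous and nonnegative. So $\Psi+\Phi$ is again of the form \eqref{eq:cut}, and $\mu^y$ is log-concave.

Let $P_\ep=\sup_zp_\ep(z)$. Anderson's inequality for $\mu$ gives $P_\ep\le\e^{-\inf\Phi}$. Given $a\in X$, proposition \ref{prop:prior} iii) provides a subsequence along which $\G v_j\to\G a$. Since $|\G u-\G v_j|\le\norm{\G}\ep_j$ on $B_{\ep_j}(v_j)$, we have $p_{\ep_j}(v_j)\to\e^{-\Phi(a)}$ along it. Therefore
\[
\limsup_{\ep\to0}P_\ep=\e^{-\inf\Phi}.
\]
Also $\liminf_{\ep\to0}P_\ep\ge\e^{-I(0)}>0$. Together with \eqref{eq:p}, this proves \eqref{eq:defect}.

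The ratio in \eqref{eq:defect} never exceeds $1$. So $\hat u$ is a strong mode exactly when $\Phi(\hat u)+\norm{\hat u}_F=\inf\Phi$. This means that $\hat u=0$ and that $0$ minimizes $\Phi$. The latter holds if and only if $\langle\Sigma^{-1}y,\G u\rangle=0$ for all $u\in X$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:dim}]
Theorem \ref{thm:pos} iii) covers finite dimensions. If $\dim X=\infty$, choose a Laplace series prior and apply theorem \ref{thm:map} with $J=1$, $\G=\xi_1$, $\Sigma=1$ and $y=2$. Condition \eqref{eq:C} holds, and the unique minimizer of $I$ is $e_1$. The posterior is log-concave with full support. It has $e_1$ as a local mode and has no strong mode. Every local mode is a weak mode by theorem \ref{thm:pos} i), and hence equals $e_1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:sets}]
Necessity follows from the convexity of the set of strong modes \cite[Proposition 2.9]{ABDH}. The empty set is covered by corollary \ref{cor:dim}. Let $D$ be nonempty, closed and convex. By Markushevich's theorem there is a Laplace series prior $\lambda$ for which $\lin\{e_\ell\}$ contains a dense subset of $D$. Put
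\[
\Theta=\sup_{k\ge1}(k/4-S_k)_+,\qquad
\pi=\e^{-\Theta}\lambda,\qquad
\rho=\e^{-\dist(\cdot,D)}\pi .
\]
Since $S_k/k\to1$ almost surely, $\Theta$ is finite almost surely. By lemma \ref{lem:cut}, $\pi$ and $\rho$ are log-concave with full support. The measure $\pi$ is symmetric, so
\begin{equation}\label{eq:rho}
\rho(B_\ep(z))\le \e^{\ep-\dist(z,D)}\,\pi(B_\ep(0))\qquad\text{for all }z\in X.
\end{equation}

Let $h\in D\cap\lin\{e_1,\dots,e_i\}$. As $k/4-S_k(h)\to\infty$, we have $\Theta=\sup_{k\ge i}(k/4-S_k)$ near $h$. For small $\ep$ and $u\in B_\ep(0)$ it follows that
\[
\Theta(u+h)+\sum_\ell d_\ell(u)=\sup_{k\ge i}\big(k/4-S_k(u)\big)\le\Theta(u).
\]
Lemma \ref{lem:shift} i) gives $\pi(B_\ep(h))\ge\pi(B_\ep(0))$, and so $\rho(B_\ep(h))\ge\e^{-\ep}\pi(B_\ep(0))$. Comparison with \eqref{eq:rho} shows that $h$ is a strong mode of $\rho/\rho(X)$, and that no point outside $D$ is one. Such points $h$ are dense in $D$, which completes the proof.
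\end{proof}

\end{document}
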